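# Near-optimal Regret Bounds for Reinforcement Learning without the Markov Property

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer, Jaksch and Ortner bounded the regret of undiscounted reinforcement learning by $\tilde O(DS\sqrt{AT})$ in Markov decision processes (MDPs) with $S$ states, $A$ actions and diameter $D$. We remove the Markov property from this theorem. An adaptive adversary may choose all rewards and transitions, provided that one unknown deterministic stationary policy satisfies a Poisson inequality with gain $\rho$ and a bias of span at most $H$, where $H\ge1$. Given $H$, our algorithm has, with high probability, regret
$$\tilde O\Big(\min\Big\{T,\ (H^2SA)^{1/3}T^{2/3},\ S\sqrt{HAT}\Big\}\Big)$$
with respect to $\rho$. If the environment is an MDP with optimal bias span at most $H$, the same algorithm has regret $\tilde O(\sqrt{HSAT}+HS^2A)$. A variant that is not given $H$ has regret $\tilde O(HS\sqrt{AT})$ against the adversary. Both may need computation time exponential in $S$.

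A lower bound, valid for $S\ge33$, $A,H\ge2$ and $T\ge64S$, shows that the displayed rate is optimal up to logarithmic factors.

## 1 Introduction

A learner moves in a set $\mathcal S$ of $S$ states and has a set $\mathcal A$ of $A$ actions. At step $t$ it is in state $s_t$, takes an action $a_t$, and observes a reward $r_t\in[0,1]$ and the next state $s_{t+1}$. An *environment* assigns a distribution of $(r_t,s_{t+1})$ to each history $\mathcal F_t=(s_1,a_1,r_1,\dots,s_t)$ and each action $a_t$. It is an MDP if this distribution depends only on $(s_t,a_t)$. In that case we write $\bar r(s,a)$ for the mean reward and $p(\cdot|s,a)$ for the transition probabilities.

The main theorem of Auer, Jaksch and Ortner [1] concerns MDPs of finite diameter $D$, in which every state can be reached from every other in expected time at most $D$. With high probability, their algorithm UCRL2 falls short of $T\rho^*$ by only $\tilde O(DS\sqrt{AT})$, where $\rho^*$ is the optimal average reward. In such an MDP the optimality equation
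$$\rho^*+h^*(s)=\max_a\Big\{\bar r(s,a)+\sum_{s'}p(s'|s,a)h^*(s')\Big\}\tag{1}$$
has a solution whose span $\operatorname{sp}(h^*):=\max h^*-\min h^*$ is at most $D$ [2, 3].

We keep just one consequence of (1). A *certificate* for an environment is a triple $(\rho,h,\pi)$, with $\rho\in[0,1]$, $h:\mathcal S\to\mathbb R$ and $\pi:\mathcal S\to\mathcal A$, such that the Poisson inequality
$$\mathbb E\big[r_t+h(s_{t+1})\,\big|\,\mathcal F_t,\ a_t=\pi(s_t)\big]\ \ge\ \rho+h(s_t)\tag{2}$$
holds for every history that can occur. Actions other than $\pi(s_t)$ are unconstrained. Even the effect of $\pi(s_t)$ may change at every step.

Following $\pi$ earns at least $T\rho-\operatorname{sp}(h)$ in expectation. We therefore measure a learner, which does not know the certificate, by its *regret*
$$\Delta(\rho,T):=T\rho-\sum_{t=1}^T r_t .$$

The definition covers the following situations.

- An MDP of diameter $D$ has a certificate with gain $\rho^*$ and span at most $D$. Then $\Delta$ is the regret of [1].
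- That certificate remains valid if an adversary takes control of all actions outside the optimal policy.
- Suppose a large MDP satisfying (1) is observed through a partition into $S$ cells. Assume that the states of each cell share a maximizing action in (1), and that $h^*$ varies by at most $\zeta\le\rho^*$ within each cell. Then the cellwise minimum of $h^*$ gives a certificate with gain $\rho^*-\zeta$, however different the transition probabilities within a cell may be.

### 1.1 Results

Throughout, $\delta\in(0,1)$, and $\tilde O$ hides an absolute constant and at most the fifth power of $\log(2SAT/\delta)$. The initial state is arbitrary. The algorithm REFUTE is defined in Section 2.

**Theorem 1.** *Run REFUTE with inputs $H\ge1$ and $\delta$.*

*(a) For any environment and any certificate $(\rho,h,\pi)$ with $\operatorname{sp}(h)\le H$, with probability at least $1-\delta$, for all $T\ge1$,*
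$$\Delta(\rho,T)=\tilde O\Big(\min\Big\{T,\ (H^2SA)^{1/3}T^{2/3},\ S\sqrt{HAT}\Big\}\Big).$$

*(b) Suppose the environment is an MDP and (1) has a solution of span at most $H$, as it does when $D\le H$. Then with probability at least $1-\delta$, for all $T\ge1$,*
$$\Delta(\rho^*,T)=\tilde O\big(\sqrt{HSAT}+HS^2A\big).$$

UCRL2 is not given a bound such as $H$. Its guarantee extends to our setting without one.

**Theorem 2.** *There is an algorithm, with input $\delta$ only, such that for any environment and any certificate $(\rho,h,\pi)$, with probability at least $1-\delta$, for all $T\ge1$,*
$$\Delta(\rho,T)=\tilde O\big((1+\operatorname{sp}(h))\,S\sqrt{AT}\big).$$

In a *randomized certificate*, $\pi(\cdot|s)$ is a distribution over actions, and the left side of (2) is averaged over it. An example is a zero-sum stochastic game with simultaneous moves whose average-reward Shapley equation has a solution. That solution is a randomized certificate against every opponent, and the learner need not observe the opponent's actions.

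**Theorem 3.** *There is an algorithm, with inputs $H\ge1$ and $\delta$, such that for any environment and any randomized certificate with gain $\rho$ and span at most $H$, with probability at least $1-\delta$, for all $T\ge1$,*
$$\Delta(\rho,T)=\tilde O\big(SA\sqrt{HT}\big).$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For any algorithm and any $S\ge33$, $A\ge2$, $H\ge2$ and $T\ge64S$, there are an environment, an initial state and a certificate with gain $\rho$ and span at most $H$ such that*
$$\mathbb E[\Delta(\rho,T)]\ \ge\ \frac{c}{\log^2S}\,\min\Big\{T,\ (H^2SA)^{1/3}T^{2/3},\ S\sqrt{HAT}\Big\}.$$

Theorem 1(a), with $\delta=1/T$, and Theorem 4 determine the minimax regret in this range up to logarithmic factors. In [1] it was conjectured that factors $\sqrt D$ and $\sqrt S$ could be removed from the bound for MDPs. Our results separate the two. Given a bound on the span, the first can be removed without the Markov property. For large $T$, the second cannot.

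### 1.2 Relation to Previous Work

For MDPs, the lower bound $\Omega(\sqrt{DSAT})$ of [1] has been matched in the leading term, up to logarithms. Bartlett and Tewari [3] replaced the diameter by a known bound $H$ on the bias span. Zhang and Ji [4] reached the leading term $\sqrt{HSAT}$, and Boone and Zhang [5] did so efficiently and without knowledge of $H$. The best worst-case bounds we know are those of Zamir, Zurek and Chen [6]: $\tilde O(\sqrt{HSAT}+HS^2A)$ when $H$ is given, and a lower-order term $H^2S^3A$ when it is not.

Each of these results requires a fixed distribution at every state-action pair. Our improvement is to this hypothesis, and we do not lower the rate for MDPs. Theorem 1 matches the first bound of [6] and, with the same algorithm, attains the optimal rate on a much larger class.

Several papers have weakened the Markov property:

- Lim, Xu and Mannor [7] allow adversarial state-action pairs, with uncertainty sets that are given to the learner.
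- Wei, Hong and Lu [8] study average-reward stochastic games in which the opponent's actions are observed.
- Tian, Wang, Yu and Sra [9] obtain regret of order $T^{2/3}$ in episodic games with an unobserved opponent.
- Dong, Van Roy and Zhou [10] obtain order $T^{4/5}$, plus an approximation term, for aggregated states.

The closest earlier work is that of Appel and Kosoy [11]. They prove $\sqrt T$ regret for unknown *episodic* robust MDPs against an adaptive adversary, also without computational efficiency. We know of no earlier $\sqrt T$ bound under (2) alone for a single trajectory, and of no earlier matching upper and lower bounds.

Our main subroutine is a halving algorithm [12] that plays a central point of the surviving hypotheses. Chen, Li and Yannakakis [13] use a related balanced point to find fixed points of $\ell_\infty$-contractions. The point in Lemma 5 is the tropical median of Comăneci and Joswig [14]. Our second subroutine resembles delayed Q-learning [15]. The analysis of the third uses variance arguments as in [16, 6]. Switching to a robust method when a stochastic model fails follows Bubeck and Slivkins [17].

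## 2 The REFUTE Algorithm

REFUTE (Figure 1) is built from *tests*. A test receives a target $w\le1$ and tries to earn $w$ per step. Its *loss* is the sum of $w-r_t$ over the steps it has played. After any step it may stop and *reject* the target, asserting that no certificate has gain much above $w$. A *search* keeps the last rejected target $u$ and tests targets slightly below it.

Time is divided into epochs of lengths $n=1,2,4,\dots$. In an epoch of length $n$ we set
$$\Lambda:=C_0\log(2SAn/\delta),$$
where $C_0$ is a sufficiently large absolute constant. There are three tests, each with a rate $R_i$ and a scale $L_i$.

| $i$ | test | rate $R_i$ | scale $L_i$ |
|---|---|---|---|
| 1 | model test | $\sqrt{HSAn}+HS^2A$ | $\lceil (Hn/(SA))^{1/2}\rceil$ |
| 2 | ladder test | $(H^2SA)^{1/3}n^{2/3}$ | $\lceil (Hn/(SA))^{1/3}\rceil$ |
| 3 | jury test | $S\sqrt{HAn}$ | $\lceil (Hn/(S^2A))^{1/2}\rceil$ |

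When $i$ is clear we drop the index and write
$$B:=\Lambda^3R,\qquad \beta:=\Lambda L,\qquad \varepsilon:=H/L .$$

> **Input:** $H\ge1$ and $\delta\in(0,1)$.
>
> **For** $n=1,2,4,\dots$, do the following until $n$ steps have been played:
>
> 1. Choose $i\in\{2,3\}$ with the smaller rate $R_i$.
> 2. If $R_1\le R_i$, run Search(1). Abandon it as soon as the loss of one of its tests exceeds $\Lambda^3R_1$.
> 3. Run Search($i$).
>
> **Search($i$):**
>
> 4. Set $u:=1$ and play arbitrary actions for $\lceil B\rceil$ steps.
> 5. Let $\tau$ be the number of steps played in this search, and set $w:=u-B/\tau$.
> 6. Run a new test of type $i$ with target $w$ until it rejects or has played $\tau$ steps.
> 7. If it rejected, set $u:=w$. Go to Step 5.

**Figure 1:** The REFUTE algorithm.

A test is run only if $B<n$. In that case the scale before rounding lies between $H$ and $n$. Hence
$$1\le H\le L\le n,\qquad \varepsilon n\le R,\tag{3}$$
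and rounding at most doubles the scale.

### 2.1 Touching functions and their center

For a target $w$ and a function $V:\mathcal S\to\mathbb R$, define
$$z_t(V):=r_t-w+V(s_{t+1})-V(s_t).$$
We say that $g$ *touches $V$ at $s$* if $s$ maximizes $g-V$, ties included. Then $g(s')-g(s)\le V(s')-V(s)$ for every $s'$. Thus, whatever the environment does,
$$g\text{ touches }V\text{ at }s_t\quad\Longrightarrow\quad z_t(g)\le z_t(V).\tag{4}$$

A negative value of $z_t(V)$ is therefore evidence against every candidate bias that touches $V$ at $s_t$. The next lemma provides a $V$ for which there are many such candidates at every state.

**Lemma 5.** *For any functions $g_1,\dots,g_k:\mathcal S\to[0,L]$, $k\ge1$, there is a function $V$ with $\operatorname{sp}(V)\le L$ that is touched at each state by at least $k/S$ of them, counted with multiplicity.*

We call such a $V$ a *center*.

*Proof.* Consider
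$$F(V):=\sum_{j=1}^k\max_s\{g_j(s)-V(s)\}+\frac kS\sum_sV(s).$$
This function is continuous and is unchanged when a constant is added to $V$. If $\min V=0$, then $F(V)\ge(k/S)\max V$. So $F$ has a minimizer $V$.

Let $k_s$ be the number of functions touching $V$ at $s$. Lowering $V(s)$ by a sufficiently small $\eta>0$ changes $F$ by $\eta(k_s-k/S)$, so $k_s\ge k/S$. In particular some $g_j$ touches $V$ at $s$. This gives $V(s)-V(s')\le g_j(s)-g_j(s')\le L$ for all $s'$. ∎

### 2.2 The three tests

**The jury test.** A *hypothesis* is a pair $(g,\pi)$ with $\pi:\mathcal S\to\mathcal A$ and $g:\mathcal S\to\{0,\frac1L,\frac2L,\dots,L\}$. It touches $V$ where $g$ does. Initially all hypotheses are *survivors*.

The test runs in stages. At the start of a stage, let $k$ be the number of survivors. Give each of them score $0$, and let $V$ be a center of the survivors. The test maintains that at least $k/(4S)$ survivors touch $V$ at each state. Each step is played as follows.

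1. Among the survivors touching $V$ at $s_t$, find the most frequent action $\pi(s_t)$ and play it. Those among them that recommend this action form the *jury*, which has size $q\ge k/(4SA)$.
2. Add $\lambda z_t(V)$ to the score of each juror, where $\lambda:=k/(4SAq)\le1$. Remove every survivor whose score is below $-\beta$.
3. If no survivor is left, reject. Otherwise, if at most $k/2$ are left, start a new stage. Otherwise, if some state has fewer than $k/(4S)$ survivors touching $V$ there, replace $V$ by a center of the current survivors and keep the scores.

The other two tests start with $V\equiv H$ and lower its entries in steps of $\varepsilon$. They reject as soon as an entry becomes negative.

**The ladder test.** Order the actions. Each state has a current action, initially the first, and a score, initially $0$. In state $s_t$, play the current action and add $z_t(V)$ to the score of $s_t$. If this score falls below $-\beta$, reset it to $0$ and pass to the next action. After the last action, lower $V(s_t)$ by $\varepsilon$ and return to the first.

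**The model test.** Call $a$ *admissible* in $s$ if $\sum_jz_j(V)\ge-\beta$. The sum is over the earlier steps of this test with $(s_j,a_j)=(s,a)$, and is evaluated with the *current* $V$. The test plays any admissible action. After each step, while some state $s$ has no admissible action, it lowers $V(s)$ by $\varepsilon$.

The ladder and model tests run in polynomial time. The jury test stores exponentially many hypotheses.

## 3 Analysis of REFUTE

### 3.1 Bounding REFUTE's regret

Fix a certificate $(\rho,h,\pi)$ of span at most $H$, and shift $h$ so that $0\le h\le H$. We write $V_t$ for the function that a test uses at step $t$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

#### 3.1.1 Basic properties of certificates

The variable $z_t(h)$ may have variance of order $H^2$. A slight distortion of $h$ absorbs this variance at a cost of $O(\varepsilon)$ in the gain. This is how we obtain the factor $\sqrt H$ in Theorem 1.

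**Lemma 6.** *Let $1\le H\le L$, $\varepsilon=H/L$ and $0<\gamma\le\varepsilon$. There is a function $g:\mathcal S\to[0,H]\cap\gamma\mathbb Z$ such that, for every $w\le\rho-4\varepsilon$,*
$$\mathbb E\big[e^{-z_t(g)/L}\,\big|\,\mathcal F_t,\ a_t=\pi(s_t)\big]\le1.\tag{5}$$
*Moreover, let $\lambda_t\in[0,1]$ be determined by $\mathcal F_t$ and $a_t$, and vanish unless $a_t=\pi(s_t)$. Then*
$$\mathbb P\Big\{\exists m:\ \sum_{t\le m}\lambda_tz_t(g)<-\Lambda L\Big\}\le e^{-\Lambda}.\tag{6}$$
*This also holds conditionally on the past if the sum starts at a stopping time.*

*Proof.* Put $Z:=L+H-h$, which takes values in $[L,L+H]$. Put $g_0:=L\log((L+H)/Z)$, which takes values in $[0,H]$.

Let $x:=(r_t-\rho)/L$. Since $|x|\le1/L\le1$, we have $e^{-x}\le1-x+x^2$. Therefore
$$Z(s_{t+1})e^{-x}\le Z(s_{t+1})-(r_t-\rho)+\frac HL+\frac2L .$$
By (2), the conditional expectation of the right side is at most $Z(s_t)+3\varepsilon\le Z(s_t)e^{3\varepsilon/L}$. Dividing by the last expression gives
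$$\mathbb E\Big[\exp\Big(-\frac{r_t-\rho+3\varepsilon+g_0(s_{t+1})-g_0(s_t)}{L}\Big)\,\Big|\,\mathcal F_t,\ a_t=\pi(s_t)\Big]\le1 .$$
Let $g$ be $g_0$ rounded down to a multiple of $\gamma$. Differences change by at most $\gamma\le\varepsilon$, which proves (5).

By Jensen's inequality, (5) also holds with $\lambda_tz_t(g)$ in place of $z_t(g)$. So $\exp(-\sum_{t\le m}\lambda_tz_t(g)/L)$ is a nonnegative supermartingale starting at $1$. Its maximal inequality gives (6). ∎

#### 3.1.2 Dealing with false rejections

**Lemma 7.** *In any environment, conditionally on the past, a test with target $w\le\rho-4\varepsilon$ rejects with probability at most $S\Lambda e^{-\Lambda}$.*

*Proof.* For the jury test, take $g$ from Lemma 6 with $\gamma=1/L$. Then $(g,\pi)$ is a hypothesis. There are $(A(L^2+1))^S$ hypotheses, and each completed stage at least halves their number. By (3), the number of stages is at most
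$$1+S\log_2\big(A(L^2+1)\big)\le S\Lambda.\tag{7}$$
Let $\lambda_t$ be the jurors' weight when $(g,\pi)$ is a juror, and $0$ otherwise. By (4), its score in a stage is at least $\sum\lambda_tz_t(g)$. By (6), it is removed in that stage with probability at most $e^{-\Lambda}$. The test cannot reject while it survives.

For the other two tests, take $\gamma=\varepsilon$. Since $H=L\varepsilon$, both $V$ and $g$ take values in $\varepsilon\mathbb Z$. Initially $V\ge g\ge0$, so a rejection requires $V\ge g$ to fail. It first fails when some entry with $V(s)=g(s)$ is lowered. As long as $V\ge g$ and $V(s)=g(s)$, the function $g$ touches $V$ at $s$.

In the model test, this lowering requires $\pi(s)$ to be inadmissible. By (4), the event in (6) then occurs for
$$\lambda_t=\mathbf 1\{s_t=s,\ a_t=\pi(s)\}.$$
In the ladder test, it requires the score to fall below $-\beta$ while $\pi(s)$ is the current action and $V(s)=g(s)$. The event in (6) then occurs for
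$$\lambda_t=\mathbf 1\{s_t=s,\ a_t=\pi(s),\ V_t(s)=g(s)\}.$$
A union bound over $s$ completes the proof. ∎

#### 3.1.3 Bounding the loss of a test

The loss of any test can be written as
$$\sum_t(w-r_t)=-\sum_tz_t(V_t)+\sum_t\big(V_t(s_{t+1})-V_t(s_t)\big).\tag{8}$$
In the ladder and model tests, $V_t$ decreases from $H$ and is nonnegative at every step played. Telescoping then gives
$$\sum_t\big(V_t(s_{t+1})-V_t(s_t)\big)\le SH.\tag{9}$$

**Lemma 8.** *For every sequence of observations, the loss of a jury test or a ladder test never exceeds $B$.*

*Proof.* Consider a stage of the jury test, possibly unfinished, that started with $k$ survivors. Freeze the score of a hypothesis when it is removed. Since $z_t(V_t)\ge-(L+1)$, all $k$ scores are at least $-(\beta+L+1)$. Each step adds exactly $\frac{k}{4SA}z_t(V_t)$ to their sum. Hence, within the stage,
$$-\sum_tz_t(V_t)\le4SA(\beta+L+1).$$

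Whenever a center is computed, more than $k/2$ hypotheses survive. So more than $k/(2S)$ of them touch it at each state, and more than $k/(4S)$ must be removed before it is replaced. A stage therefore uses at most $2S$ centers. While the center is fixed, the last sum in (8) telescopes to at most $L$.

By (7), the total loss is at most
$$S\Lambda\big(4SA(\beta+L+1)+2SL\big)\le5\Lambda^2S^2AL\le10\Lambda^2R_3\le B.\tag{10}$$

In the ladder test, every step is charged to a triple consisting of a state, an action and one of $L+1$ values of $V$ at that state. The sum of $z_t(V_t)$ for one triple is at least $-(\beta+H+1)$. By (8) and (9), the loss is at most
$$SA(L+1)(\beta+H+1)+SH\le3\Lambda SAL^2\le12\Lambda R_2\le B.\qquad∎$$

The following lemma is the only place where we use the Markov property.

**Lemma 9.** *Let the environment be an MDP as in Theorem 1(b). Consider a model test started after $\tau$ steps of its search, with target $w\ge\rho^*-4\varepsilon-B/\tau$. Conditionally on the past, with probability at least $1-9nS^2Ae^{-\Lambda}$, its loss never exceeds $B$.*

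The proof is in Appendix A.

#### 3.1.4 Bounding the regret of a search

A search may contain many tests, each losing up to $B$. However, a rejection also lowers the benchmark for all earlier steps of the search, and this pays for the test.

**Lemma 10.** *If no test of a search rejects a target $w\le\rho-4\varepsilon$, then the regret on every initial segment of the search is at most $2\Lambda^4R$.*

*Proof.* If $B\ge n$, the claim is trivial. Otherwise let $\Phi:=\tau u-\sum r_t$, where the sum is over the $\tau$ steps played so far in the search. During Step 4 we have $\Phi\le B+1$.

Consider a test that starts after $\tau$ steps and plays $m\le\tau$ steps. It increases $\Phi$ by $mB/\tau$ plus its loss. If it rejects, replacing $u$ by $w$ decreases $\Phi$ by $(\tau+m)B/\tau$.

By Lemma 8 and Step 2, the loss is at most $B$, unless the search is abandoned, in which case it is at most $B+1$. So a test followed by an update of $u$ does not increase $\Phi$, and any other test increases it by at most $2B+1$. A test of the second kind either doubles $\tau$ or is the last test of the segment. Thus
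$$\Phi\le(2B+1)(\log_2n+2)\le\Lambda B.\tag{11}$$

By assumption, $u\ge\rho-4\varepsilon$ throughout. By (3), the regret is at most $\Phi+4\varepsilon n\le\Lambda^4R+4R$. ∎

#### 3.1.5 Combining the bounds: Proof of Theorem 1

Every test plays at least one step, so an epoch contains at most $n$ tests. For $C_0$ large enough, the failure probabilities of Lemmas 7 and 9 in one epoch sum to at most
$$n\,(S\Lambda+9nS^2A)\,e^{-\Lambda}\le\frac{\delta}{2n}.$$
Their sum over all epochs is at most $\delta$. Assume that none of these failures occurs.

(a) An epoch contains at most two searches, each with rate at most $\min\{R_2,R_3\}$. By Lemma 10, the regret on any initial segment of the epoch is at most $4\Lambda^4\min\{R_2,R_3\}$. The epochs begun by step $T$ have lengths $n\le T$, and both rates grow geometrically from one epoch to the next. Summing, and using $\Delta\le T$, proves (a).

(b) Use the certificate given by (1). Then $u\ge\rho^*-4\varepsilon$ at all times, so Lemma 9 applies to every model test, and Search(1) is never abandoned. Each epoch therefore contains a single search, whose rate is at most $R_1$. Summing $2\Lambda^4R_1$ over at most $1+\log_2T$ epochs proves (b). ∎

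### 3.2 The bound for unknown span

For Theorem 2, run only Search(3) in every epoch, with its parameters computed as if $H$ were $1$. Thus $R=S\sqrt{An}$ and $L=\lceil\sqrt{n/(S^2A)}\,\rceil$. The jury test makes no other use of $H$, so (10) and (11) still hold.

In the analysis, put $H:=\max\{1,\operatorname{sp}(h)\}$. If $L\ge H$, Lemmas 6 and 7 apply to the jury test with $\varepsilon=H/L$. In the absence of false rejections, the regret in the epoch is at most
$$\Lambda B+\frac{4Hn}{L}\le(\Lambda^4+4H)\,S\sqrt{An}.$$
If $L<H$, the left side exceeds $n$, so the bound holds trivially. Taking the same union bound as before and summing over epochs proves Theorem 2. ∎

### 3.3 The bound for randomized certificates

For Theorem 3, run only a search with a modified jury test. Its parameters are $R:=SA\sqrt{Hn}$ and $L:=\lceil\sqrt{Hn}/(SA)\rceil$, for which (3) holds whenever a test is run.

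*Hypotheses.* A hypothesis now contains a randomized policy whose probabilities are positive multiples of $1/Q$, where $Q:=2AL$. For any $\pi$ there is such a policy $\pi'$ with $\pi'\ge(1-A/Q)\pi$. To construct it, give action $a$ exactly $1+\lfloor(Q-A)\pi(a|s)\rfloor$ units of probability $1/Q$, and distribute the remaining units arbitrarily.

Replacing $\pi$ by $\pi'$ lowers the left side of (2) by at most $(H+1)A/Q\le\varepsilon$. If $\rho<\varepsilon$, the regret of the epoch is at most $\varepsilon n\le R$. Otherwise $(\rho-\varepsilon,h,\pi')$ is a randomized certificate. The proof of Lemma 6 then gives (5), averaged over $\pi'$, for $w\le\rho-5\varepsilon$.

*Actions and weights.* The jury now consists of all $q\ge k/(4S)$ survivors $\theta$ that touch $V$ at $s_t$. Sinkhorn's theorem [18] states that the rows and columns of a positive matrix can be scaled to any prescribed positive sums with equal totals. So there are numbers $\kappa_\theta>0$ and a positive distribution $\mu$ on $\mathcal A$ such that the matrix $\kappa_\theta\pi_\theta(a|s_t)/\mu(a)$ has row sums $1$ and column sums $q/A$.

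Draw $a_t$ from $\mu$ and give juror $\theta$ the weight $\lambda_\theta(a_t)$, where
$$\lambda_\theta(a):=\frac{k}{4Sq}\cdot\frac{\kappa_\theta\,\pi_\theta(a|s_t)}{\mu(a)}\le1 .$$

*Loss.* For every action the weights sum to $k/(4SA)$, as before. The number of stages is at most $1+S\log_2((L^2+1)Q^A)\le SA\Lambda$. So (10) becomes $5\Lambda^2S^2A^2L\le10\Lambda^2R\le B$.

*False rejections.* For $\theta=(g,\pi')$, the inequality $x^\lambda\le1+\lambda(x-1)$ gives
$$\mathbb E\big[e^{-\lambda_\theta(a_t)z_t(g)/L}\,\big|\,\mathcal F_t\big]\le1+\sum_a\mu(a)\lambda_\theta(a)\Big(\mathbb E\big[e^{-z_t(g)/L}\,\big|\,\mathcal F_t,a_t=a\big]-1\Big)\le1,$$
because $\mu(a)\lambda_\theta(a)$ is proportional to $\pi'(a|s_t)$. Thus (6) holds, and a target $w\le\rho-5\varepsilon$ is rejected with probability at most $SA\Lambda e^{-\Lambda}$.

In the absence of such rejections, (11) bounds the regret of the epoch by $\Lambda B+5\varepsilon n\le2\Lambda^4R$. A union bound and a sum over epochs prove Theorem 3. ∎

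## 4 Proof of the Lower Bound

We make the learner solve up to nearly $S$ bandit problems in succession, each with nearly $SA$ arms. A single certificate must serve all of them. To arrange this, we place the good arms at the ends of disjoint hidden paths, with the bias decreasing from one path to the next.

**The states.** Let $d\ge3$ be the largest integer with $(d+1)2^d+1\le S$, and put $k:=2^d$. We use a special state $\star$ and *nodes* $(i,x)$, with layer $0\le i\le d$ and $x\in\mathbb Z_k$. Any remaining states are never visited.

Number the actions $0,\dots,A-1$. For $i<d$, the *successor* of $(i,x)$ under $a$ is $(i+1,\,2x+(a\bmod2))$. A *lane* is a path of successors from layer $0$ to layer $d$. There are $k^2$ lanes, and each node lies on $k$ of them. The $k$ lanes from a given first node end in different nodes.

Fix an integer $J$ with
$$1\le J\le J_{\max}:=\lfloor k/(2(d+1))\rfloor .$$
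We choose disjoint lanes $1,\dots,J$ in order. The first $j-1$ lanes meet at most $(j-1)(d+1)k\le k^2/2$ lanes. Hence some node in layer $0$ starts at least $k/2$ lanes that avoid them. Let $x_j$ be the first such node, and draw lane $j$ uniformly from these lanes. The last node of lane $j$, together with a uniformly drawn action, is the $j$-th *prize pair*.

**The environment.** Fix an integer $m\ge8$ and a number $0<\eta\le\min\{1/2,\,H/(2J)\}$. Put
$$u_j:=(J+1-j)\eta,\qquad G_j:=H-u_j\in[H/2,H].$$
Round $j$ starts in $x_j$, and the initial state is $x_1$. The rules in round $j$ are as follows.

1. If the learner is in a layer $i<d$ and the successor it chooses is not on lanes $1,\dots,j-1$, it moves there and receives $1/2$.
2. Any other choice at a node is a *draw* and has reward $0$. A draw leads to $\star$ with probability $\frac1{2G_j}$ at the $j$-th prize pair, and with probability $\frac{1/2-\eta}{G_j}$ elsewhere. Otherwise it leads to $x_j$.
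3. In $\star$ the reward is $1$. The learner moves to $x_j$ with probability $\frac1{2G_j}$ and otherwise stays.

After $m$ draws in a round $j<J$, the next visit to $x_j$ is an exception to these rules. Every action then yields $1/2+\eta$ and leads to $x_{j+1}$, where round $j+1$ begins. Round $J$ continues forever.

**The certificate.** Let $\rho:=1/2$. Put $h(\star):=H$, $h:=u_j$ on lane $j$, and $h:=0$ elsewhere. Let $\pi$ follow each chosen lane and take the prize action at its end. Elsewhere $\pi$ is arbitrary.

In round $j$, (2) holds with equality in $\star$ and on lane $j$, including at the exceptional step. Earlier lanes are never visited. Every other node has $h\le u_j-\eta$. From such a node, a move under $\pi$ earns $1/2$ and does not decrease $h$, while a draw has $\mathbb E[r_t+h(s_{t+1})]=u_j+1/2-\eta$. So (2) always holds.

**The regret counts wrong draws.** Call a draw *wrong* if it is not made at the current prize pair. In round $j$, let $\varphi_t:=H$ if $s_t=\star$, and $\varphi_t:=u_j$ otherwise. The conditional mean of $r_t-\frac12+\varphi_{t+1}-\varphi_t$ is $-\eta$ at a wrong draw and $0$ at every other step. Also $\varphi_1=J\eta$ and $\varphi_{T+1}\ge0$. If $N$ is the number of wrong draws up to step $T$, it follows that
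$$\mathbb E[\Delta(\rho,T)]\ge\eta\,(\mathbb E[N]-J).\tag{12}$$

**At least half of the draws are wrong on average.** We use the standard bandit argument [19]. Condition on the history before round $j$ and on the earlier lanes and prize pairs. The $j$-th prize pair is then uniform over $K\ge kA/2\ge8$ candidates.

Let $P_y$ be the law of the round up to its $m$-th draw when the prize pair is $y$. Let $P_0$ be the same law when there is no prize pair. Let $N_y$ count the draws at $y$ among these $m$. Bounding the relative entropy of two Bernoulli laws by their $\chi^2$-divergence, and using $G_j\ge H/2\ge1$, gives
$$\mathrm{KL}(P_0\|P_y)\le\mathbb E_0[N_y]\,\frac{(\eta/G_j)^2}{\frac1{2G_j}\big(1-\frac1{2G_j}\big)}\le\frac{8\eta^2}{H}\,\mathbb E_0[N_y].$$
Since $\sum_yN_y\le m$, the inequalities of Pinsker and Jensen yield
$$\frac1K\sum_y\mathbb E_y[N_y]\le\frac mK+m\sqrt{\frac{4\eta^2m}{HK}}\le\frac m2,\qquad\text{provided that }\eta^2\le\frac{HkA}{128m}.\tag{13}$$
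So the first $m$ draws of all rounds include at least $Jm/2$ wrong ones in expectation.

**Choice of parameters.** Put $M:=T/(8(d+3))$ and $m:=\lfloor M/J\rfloor$. Since $(d+3)J\le k\le S$ and $T\ge64S$, we have $m\ge8$ and $Jm\ge M/2$.

Each draw takes at most $d+1$ steps at nodes, and causes at most one step in $\star$ in expectation. There are fewer than $J$ exceptional steps. The expected time needed for the $Jm$ draws is thus at most $Jm(d+3)\le T/8$. By Markov's inequality, they are completed by step $T$ with probability at least $7/8$. Under the condition in (13), we get $\mathbb E[N]\ge Jm/2-Jm/8$. Then (12) gives
$$\mathbb E[\Delta(\rho,T)]\ge\eta J\Big(\frac{3m}8-1\Big)\ge\frac{\eta Jm}4\ge\frac{\eta M}8 .$$

Finally, choose
$$J:=\min\Big\{J_{\max},\Big\lceil\Big(\frac{HM}{kA}\Big)^{1/3}\Big\rceil\Big\},\qquad \eta:=\min\Big\{\frac12,\ \frac H{2J},\ \sqrt{\frac{HkAJ}{128M}}\Big\}.$$
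All conditions on $\eta$ hold, and $\eta M$ is at least an absolute constant times
$$\min\Big\{M,\ (H^2kA)^{1/3}M^{2/3},\ \sqrt{HkAJ_{\max}M}\Big\}.$$
We have $k=\Omega(S/\log S)$, $J_{\max}=\Omega(S/\log^2S)$ and $M=\Omega(T/\log S)$. This gives the bound of Theorem 4 on average over the lanes and prize pairs, and hence for some fixed choice of them. ∎

## 5 Outlook

The main open question is whether regret $\tilde O(S\sqrt{HAT})$ can be achieved under (2) in polynomial time. Of our two tests for general environments, only the ladder test is efficient, and it gives the rate $T^{2/3}$. We also do not know whether the extra factor $\sqrt H$ in Theorem 2 is a necessary price for not knowing the span, or whether the extra factor $\sqrt A$ in Theorem 3 can be removed.

## A Proof of Lemma 9

Number the steps of the test from $1$. All sums run over $t\le m$, and all bounds hold simultaneously for every number $m$ of steps played. Shift $h^*$ into $[0,H]$ and put $W_t:=V_t-h^*$. Write $P_tf$ and $\operatorname{Var}_tf$ for the mean and variance of $f$ under $p(\cdot|s_t,a_t)$, and put $\bar r_t:=\bar r(s_t,a_t)$. Define
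$$e_t:=\big(w+V_t(s_t)-\bar r_t-P_tV_t\big)_+,\qquad E:=\sum e_t,\qquad X:=m(\rho^*-w)_+ .$$
Since $m\le\tau\le n$ and $B\le\tau$, the assumption on $w$ and (3) give
$$X\le4R+\Lambda^3R\qquad\text{and}\qquad X\le5n.\tag{14}$$

We use the following form of Freedman's inequality [20]. If $Y_t$ are martingale differences with $|Y_t|\le b$, then with probability at least $1-e^{-\Lambda}$, for all $m$,
$$\sum Y_t\le\frac1b\sum\mathbb E[Y_t^2\mid\mathcal F_t,a_t]+b\Lambda.\tag{15}$$
It follows from $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for supermartingales.

**Sums of variances.** Let $f_t:\mathcal S\to[0,2H]$ be determined by $\mathcal F_t$. Suppose that $\sum_{t<m}|f_{t+1}-f_t|(s_{t+1})\le U$, and that $f_t(s_t)-P_tf_t\le\alpha_t$ with $\alpha_t\ge0$. Write
$$\operatorname{Var}_tf_t=\big[P_tf_t^2-f_t(s_{t+1})^2\big]+\big[f_t(s_{t+1})^2-f_t(s_t)^2\big]+\big[f_t(s_t)^2-(P_tf_t)^2\big].$$

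The first bracket is a martingale difference with conditional variance at most $16H^2\operatorname{Var}_tf_t$. By (15) with $b=32H^2$, its sum is at most $\frac12\sum\operatorname{Var}_tf_t+32H^2\Lambda$. The second bracket sums to at most $4H^2+4HU$. The third is at most $4H\alpha_t$. Hence
$$\sum\operatorname{Var}_tf_t\le CH\Big(\sum\alpha_t+U+H\Lambda\Big).$$

By (1), $P_th^*-h^*(s_t)\le\rho^*-\bar r_t$. We may therefore apply this bound twice:

- to $f_t=H-h^*$, with $\alpha_t=1$ and $U=0$;
- to $f_t=H+W_t$, with $\alpha_t=e_t+(\rho^*-w)_+$ and $U=SH$.

We obtain
$$\Sigma_*:=\sum\operatorname{Var}_th^*\le CH(n+H\Lambda),\qquad \Sigma_W:=\sum\operatorname{Var}_tW_t\le CH(E+X+SH+H\Lambda).\tag{16}$$

**Estimation errors.** Let $\hat r$ and $\hat p$ be the empirical mean reward and transition law from the first $N$ plays of a pair in this test. By the inequalities of Hoeffding and Bernstein, with probability at least $1-6nS^2Ae^{-\Lambda}$, the following hold for all pairs, all $1\le N\le n$ and all $s'$:
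$$|\hat r-\bar r|\le\sqrt{\frac\Lambda N},\qquad |(\hat p-p)h^*|\le\sqrt{\frac{2\Lambda\operatorname{Var}_ph^*}{N}}+\frac{H\Lambda}N,\qquad |\hat p(s')-p(s')|\le\sqrt{\frac{2\Lambda p(s')}N}+\frac\Lambda N .$$
For every $W$ of span at most $2H$, centering $W$ and applying Cauchy–Schwarz to the last bound gives
$$|(\hat p-p)W|\le\sqrt{\frac{2S\Lambda\operatorname{Var}_pW}{N}}+\frac{2HS\Lambda}{N}.$$

Let $N_t$ be the number of earlier plays of $(s_t,a_t)$ in the test, or $1$ if there are none. If there are earlier plays, admissibility means $w+V_t(s_t)-\hat r-\hat pV_t\le\beta/N_t$. If there are none, then $e_t\le H+1\le\beta$. In both cases, using $V_t=h^*+W_t$,
$$e_t\le\frac{\beta+3HS\Lambda}{N_t}+\sqrt{\frac\Lambda{N_t}}+\sqrt{\frac{2\Lambda\operatorname{Var}_th^*}{N_t}}+\sqrt{\frac{2S\Lambda\operatorname{Var}_tW_t}{N_t}} .$$

We have $\sum1/N_t\le SA(2+\log n)\le SA\Lambda$. Also $LSA\le2R$, $\sqrt{HSAn}\le R$ and $HS^2A\le R$. Cauchy–Schwarz and (16) now give
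$$E\le C\Lambda^2R+C\Lambda\sqrt{SA(n+\Sigma_*)}+C\Lambda\sqrt{S^2A\,\Sigma_W}\le C\Lambda^2R+C\Lambda\sqrt{R(E+X)} .$$
Solving for $E$ and using (14),
$$E\le C\Lambda^2R+C\Lambda\sqrt{RX}\le C\Lambda^{5/2}R.\tag{17}$$

**The loss.** Put $Y_t:=\bar r_t+P_tV_t-r_t-V_t(s_{t+1})$. The definition of $e_t$ and (9) give
$$\sum(w-r_t)\le E+\sum Y_t+SH .$$
The $Y_t$ are martingale differences with $|Y_t|\le H+1\le2L$. Their conditional variances sum to at most $3(n+\Sigma_*+\Sigma_W)$. Apply (15) with $b=2L$. By (16), $X\le5n$, $H\le L$ and $Hn/L\le R$, we get
$$\sum Y_t\le C(E+\Lambda R).$$
By (17), the loss is at most $C\Lambda^{5/2}R$. For $C_0$ large enough, this is at most $\Lambda^3R=B$.

We applied (15) three times, so the total failure probability is at most $(6nS^2A+3)e^{-\Lambda}\le9nS^2Ae^{-\Lambda}$. ∎
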